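# A Short Proof of the Optimality Theorems for Capacitated Power-of-Two Replenishment Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federgruen and Zheng (1993) studied power-of-two policies with a fixed base period and upper bounds on the reorder intervals. They characterized the optimal policies and showed that a few maximum flow computations produce one. We give short, self-contained proofs of both results. One elementary argument characterizes the optimal solutions of the integer program and of its continuous relaxation. To compute an optimum, we take an arbitrary minimum cut for each power of two and count the cuts that contain each node. The proof that this works uses no duality, no characterization theorem and no nesting property of cuts. We also verify the two original algorithms. The algorithms assume a nondegeneracy condition, which excludes only instances with no optimum or with removable costless nodes.

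(*Production/Distribution Networks; Power-of-two Policies; Minimum Cuts; Isotonic Regression*)

The reorder intervals in a multistage inventory system must be chosen jointly, since each stage draws on those that precede it. Maxwell and Muckstadt (1985) and Roundy (1986) reduced the choice of a best power-of-two policy to an integer program with separable costs and order constraints. Jackson et al. (1988) characterized the solutions of its relaxation. Federgruen and Zheng (1993), hereafter FZ, added an upper bound on each interval. Their main result has two parts.

(1) *Characterization.* A feasible vector is optimal, for the relaxation or for the integer program, exactly when each of its level sets passes a test on ratios of setup to holding costs (FZ, Theorems 1 and 4).

(2) *Computation.* A small number of maximum flows yields an optimal power-of-two vector, either directly or by rounding a solution of the relaxation (FZ, Theorems 2, 3 and 5).

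For the relaxation, FZ form the Lagrangian dual and construct its multipliers by a two-phase flow argument. The integer program receives a separate proof, with an analysis of ties. Both algorithms are then checked against these theorems through case analyses involving two kinds of networks.

The shortest other proofs we know belong to the literature on isotonic regression and parametric cuts. They reach results like (2) in one of two ways. The first is a threshold theorem, which compares a minimum cut with an optimal solution (Hochbaum and Queyranne 2003; Won and Jung 2024). The second writes the cost as a sum or integral over level sets, and proves that minimizers at different levels can be nested (Chambolle 2005; Bach 2013; Jordan et al. 2019).

Our proof of (2) keeps the sum over level sets and needs neither the threshold theorem nor the nesting lemma. In their place it uses one fact: any $n$ terms of a nondecreasing sequence add up to at least its first $n$ terms. This fact is familiar from piecewise linearization of convex costs (see Hochbaum and Shanthikumar 1990), but we have not seen it used to avoid the nesting step.

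For (1), the ingredients are old and the gain is economy. Necessity is FZ's perturbation argument. Sufficiency telescopes over level sets, as in Won and Jung's proof that a constant fit is optimal. Extreme level sets also appear in FZ's proof of their Theorem 4, and the integer criterion is an instance of local optimality for $L^\natural$-convex functions (Murota 2003). Here a single identity lets one argument cover both programs, without an existence theorem, subgradients or a separate treatment of ties.

Section 1 states the model. Section 2 proves (1), and §3, which is independent of §2, proves that a few maximum flows suffice. In §4 we verify FZ's own two algorithms. Their appendix compares power-of-two policies with arbitrary policies; that separate result is neither used nor reproved here.

## 1. The Model

### 1.1. The Integer Program and Its Relaxation

Let $(\mathbf N,\mathbf A)$ be a finite directed graph. Node $i$ has cost coefficients $K_i,H_i\ge0$ and a bound $b_i\in(0,\infty]$. The relaxed program is

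$$\text{(RCP)}\qquad \min\ c(\mathbf T)=\sum_{i\in\mathbf N}\Big(\frac{K_i}{T_i}+H_iT_i\Big)$$

$$\text{s.t.}\quad T_i\ge T_j\quad((i,j)\in\mathbf A),\qquad 0<T_i\le b_i\quad(i\in\mathbf N).$$

Fix a base period $T_L>0$, and call the numbers $t_k=2^kT_L$ ($k$ integer) *powers of two*. The integer program (GCP) requires in addition that every $T_i$ be a power of two. Whenever (GCP) is discussed we assume, as FZ do, that the finite bounds are powers of two. Rounding them down achieves this without changing the feasible set. The uncapacitated model is the case $b_i=\infty$ for all $i$.

For nested policies, the graph is the product network. For unrestricted policies, it has a node with $H_i=0$ for each product, a node with $K_r=0$ for each route, and an arc from each route to the products on it. Zero coefficients must therefore be allowed.

For $X\subseteq\mathbf N$, let $K(X)$ and $H(X)$ be the sums of the coefficients, and let $b(X)=\min_{i\in X}b_i$, with $b(\varnothing)=\infty$. Unless $K(X)=H(X)=0$, put

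$$\rho(X)=\big(K(X)/H(X)\big)^{1/2}\in[0,\infty],\qquad \sigma(X)=\min\{b(X),\rho(X)\}.$$

A subset $U$ of $B\subseteq\mathbf N$ is an *upper set* of $B$ if no arc leads from $B\setminus U$ to $U$. In that case $B\setminus U$ is a *lower set* of $B$. These pairs are FZ's directed partitions.

For the algorithms only, we assume:

**(A)** Every nonempty lower set of $\mathbf N$ has $K>0$. Every nonempty upper set of $\mathbf N$ has $H>0$ or $b<\infty$.

If a set violates (A), its intervals can be shrunk, respectively stretched, without limit. Then either no optimum exists, or the set has $K=H=0$ and can be deleted.

### 1.2. An Identity and a Cut Problem

For $s>0$ define
$$w_s(X)=H(X)-K(X)/s^2 .$$
This is additive in $X$ and nondecreasing in $s$. If the nodes of $X$ share the interval $v$ and are all moved to $u$, the cost changes by

$$K(X)\Big(\frac1u-\frac1v\Big)+H(X)(u-v)=(u-v)\,w_{\sqrt{uv}}(X).\tag{1}$$

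Given $Z\subseteq B$, one maximum flow minimizes $w_s$ over the upper sets of $B$ that avoid $Z$ (Picard 1976). To see this, give infinite capacity to the arcs within $B$. Join a source to each $i\in B$ with capacity $H_i$, or $\infty$ if $i\in Z$, and join each $i\in B$ to a sink with capacity $K_i/s^2$. The cut with $U$ on the sink side is finite exactly when $U$ is an upper set avoiding $Z$. Its capacity is then $K(B)/s^2+w_s(U)$.

## 2. One Characterization Theorem for Both Programs

Put $\theta=1$ for (RCP) and $\theta=\sqrt2$ for (GCP). In either program, two permitted intervals $u>v$ satisfy $u>\theta v$ and $u\ge\theta^2v$.

**Definition 1.** A number $\alpha>0$ is a *floor* of $B$ if $\alpha\le b(B)$ and $w_\alpha(L)\le0$ for every lower set $L$ of $B$. A number $\beta>0$ is a *ceiling* of $B$ if $w_\beta(U)\ge0$ for every upper set $U$ of $B$ with $b(U)>\beta$.

A floor remains a floor when decreased, and a ceiling remains a ceiling when increased.

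**Theorem 1.** *Let $\mathbf T$ be feasible for (RCP) or (GCP), and equal to $T(l)$ on $B_l$, where $B_1,\dots,B_M$ partition $\mathbf N$.*

*(a) If each $B_l$ has floor $T(l)/\theta$ and ceiling $\theta T(l)$, then $\mathbf T$ is optimal.*

*(b) If the $T(l)$ are distinct, the converse holds.*

**Proof.** Fix $B=B_l$ and $t=T(l)$.

(a) Let $\mathbf T'$ be feasible. It suffices to move its components in $B$ to $t$ without raising their cost.

Suppose their maximum $u$ exceeds $t$, and let $U$ be the set where it is attained. Let $v$ be the next smaller number among these components and $t$. Then $U$ is an upper set of $B$, $b(U)\ge u>\theta t$, and $\sqrt{uv}\ge\theta t$. Hence $w_{\sqrt{uv}}(U)\ge w_{\theta t}(U)\ge0$. By (1), lowering $U$ to $v$ does not raise the cost.

Suppose their minimum $u$ is below $t$, and let $L$ be the set where it is attained. Let $v$ be the next larger number among these components and $t$. Then $L$ is a lower set of $B$ and $w_{\sqrt{uv}}(L)\le w_{t/\theta}(L)\le0$. By (1), raising $L$ to $v$ does not raise the cost.

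Each move preserves the constraints within $B$ and eliminates one value other than $t$. Finitely many moves therefore suffice.

(b) Feasibility gives $t/\theta\le b(B)$. If $\theta t$ is not a ceiling, some upper set $U$ of $B$ has $b(U)>\theta t$ and $w_{\theta t}(U)<0$. Raise $U$ to $2t$ in (GCP), or slightly in (RCP). If $t/\theta$ is not a floor, some lower set $L$ has $w_{t/\theta}(L)>0$. Lower $L$ to $t/2$ in (GCP), or slightly in (RCP). Neither move passes another value of $\mathbf T$ or a bound, so the result is feasible. By (1) it is cheaper. □

Written in terms of ratios, this is FZ's characterization. When $K(X)=H(X)=0$, read the undefined $\rho(X)$ below as $T(l)$.

**Corollary 1 (FZ, Theorems 1 and 4).** *Let $\mathbf T$ take the values $T(1)<\dots<T(M)$ on its level sets $B_1,\dots,B_M$. The values are positive for (RCP) and powers of two for (GCP). Then $\mathbf T$ is optimal if and only if, for every $l$:*

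*(i) no arc leads from $B_l$ to $B_m$ with $m>l$;*

*(ii) $\min\{b(B_l),\rho(B_l)/\theta\}\le T(l)\le\min\{b(B_l),\theta\rho(B_l)\}$;*

*(iii) $\min\{b(U),\rho(U)/\theta\}\le T(l)\le\theta\rho(L)$ whenever $B_l$ is partitioned into a nonempty lower set $L$ and a nonempty upper set $U$.*

**Proof.** Feasibility means (i) together with $T(l)\le b(B_l)$. We have $w_s(X)\le0$ iff $\rho(X)\ge s$, and $w_s(X)\ge0$ iff $\rho(X)\le s$. Also $b(U)>\theta T(l)$ iff $b(U)>T(l)$. Thus the conditions of Theorem 1 are (ii) for the whole of $B_l$, and (iii) for its proper subsets. □

For $\theta=1$, (ii) reads $T(l)=\sigma(B_l)$. For $\theta=\sqrt2$, it says that $T(l)=\min\{b(B_l),t'\}$ for some power of two $t'$ within a factor $\sqrt2$ of $\rho(B_l)$, with $t'=\infty$ if $\rho(B_l)=\infty$. These are the forms used by FZ.

**Corollary 2 (rounding).** *Let the finite bounds be powers of two, and let $\mathbf T$ be optimal for (RCP). Replace each value $t$ by the power of two $t^*$ with $t^*/\sqrt2\le t<\sqrt2\,t^*$. The result is optimal for (GCP).*

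**Proof.** Rounding is monotone and fixes the finite bounds, so it preserves feasibility. By Theorem 1(b), the level set with value $t$ has floor and ceiling $t$. It therefore has floor $t^*/\sqrt2$ and ceiling $\sqrt2\,t^*$, and Theorem 1(a) applies. □

## 3. An Algorithm Based on Counting Minimum Cuts

Put $s_k=\sqrt2\,t_k$. By (1), the cost of doubling the interval of a set $X$ from $t_k$ to $t_{k+1}$ is

$$d_k(X)=t_k\,w_{s_k}(X)=H(X)\,t_k-K(X)/t_{k+1},$$

which is nondecreasing in $k$.

**Definition 2.** A *$k$-cut* is a set that minimizes $d_k$ among the upper sets $U$ of $\mathbf N$ with $b(U)>t_k$.

By §1.2, one maximum flow finds a $k$-cut.

**Theorem 2.** *Let $p\le q$ be such that $\mathbf N$ is a $p$-cut and $\varnothing$ is a $q$-cut. For $p\le k\le q$ let $S_k$ be any $k$-cut, and let $n_i$ be the number of indices $k$ with $i\in S_k$. Then $T_i=t_{p+n_i}$ defines an optimal solution of (GCP).*

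**Proof.** If $(i,j)\in\mathbf A$, every $S_k$ that contains $j$ contains $i$, so $T_i\ge T_j$. If $b_i=t_m$, then $m>p$ and $i\in S_k$ only for $k<m$, so $T_i\le b_i$. Thus $\mathbf T$ is feasible.

Since $d_k$ is nondecreasing in $k$, the set $\mathbf N$ is a $k$-cut for all $k<p$, and $\varnothing$ is a $k$-cut for all $k>q$. Adding these cuts to the family does not change $\mathbf T$. Given a feasible $\mathbf T'$, we may therefore assume that its components lie in $[t_p,t_{q+1}]$.

Let $c_0$ be the cost of the constant vector $t_p$, and let $U_k=\{i:T'_i>t_k\}$. This is an upper set with $b(U_k)>t_k$. Hence

$$c(\mathbf T')-c_0=\sum_{k=p}^q d_k(U_k)\ \ge\ \sum_{k=p}^q d_k(S_k)\ \ge\ \sum_{i\in\mathbf N}\ \sum_{k=p}^{p+n_i-1}d_k(\{i\})=c(\mathbf T)-c_0.\tag{2}$$

The second inequality holds because node $i$ contributes $n_i$ terms of the nondecreasing sequence $d_p(\{i\}),d_{p+1}(\{i\}),\dots$. □

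Under (A) we have $0<\sigma(\mathbf N)<\infty$, and the theorem suggests the following procedure.

**Algorithm COUNT**

*Step 0.* Let $k_0$ be the integer with $t_{k_0}\le\sigma(\mathbf N)<t_{k_0+1}$.

*Step 1.* Compute a $k$-cut for $k=k_0,k_0-1,\dots$, stopping at the first index $p$ for which $\mathbf N$ is also a minimizer. Do the same for $k=k_0,k_0+1,\dots$, stopping at the first index $q$ for which $\varnothing$ is a minimizer.

*Step 2.* Return the vector of Theorem 2.

For a power-of-two vector with smallest component $t_a$ and largest component $t_z$, let $\Lambda=z-a+1$ be the number of powers of two that it spans.

**Theorem 3.** *Under (A), COUNT returns an optimal solution of (GCP). It uses at most $\Lambda+1$ maximum flows, where $\Lambda$ is the span of any optimal solution.*

**Proof.** By (A), for small $k$ every nonempty lower set has $d_k<0$ and $b(\mathbf N)>t_k$. For large $k$, every nonempty upper set with $b>t_k$ has $d_k>0$. So Step 1 ends, and Theorem 2 applies.

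Let $\mathbf T'$ be optimal, with values ranging from $t_a$ to $t_z$. Equality holds in (2) however far the range of $k$ is extended, so every $U_k$ is a $k$-cut. In particular, $\mathbf N$ is an $(a-1)$-cut and $\varnothing$ is a $z$-cut. Comparing $\mathbf N$ with $\varnothing$ at these two indices gives $s_{a-1}\le\sigma(\mathbf N)\le s_z$, and so

$$a-1\le k_0\le z.\tag{3}$$

Hence $a-1\le p\le q\le z$, and $q-p+1\le\Lambda+1$. □

**Complexity of COUNT.** Let there be $n$ products and $R\ge n$ routes. For nested policies, a flow takes $O(n^3)$ operations (Malhotra et al. 1978). For unrestricted policies, a product node in $Z$ has no outgoing arc in $\mathbf A$ and can be deleted from the cut problem. The network is then bipartite, and a flow takes $O(Rn^2)$ operations (Gusfield et al. 1987). The totals $O(\Lambda n^3)$ and $O(\Lambda Rn^2)$ are the bounds of FZ, who treat $\Lambda$ as a constant.

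## 4. The Two-stage and Direct Algorithms

FZ's algorithms repeatedly cut subsets of $\mathbf N$. One lemma handles both. The two comparisons in its proof are those behind FZ's Lemmas 2(iv) and 3(iv).

**Lemma 1.** *Let $\tau>0$ and $\{i\in B:b_i<\tau\}\subseteq Z\subseteq\{i\in B:b_i\le\tau\}$. Let $B^+$ minimize $w_\tau$ among the upper sets of $B$ that avoid $Z$, and let $B^-=B\setminus B^+$. Then $\tau$ is a floor of $B^+$ and a ceiling of $B^-$. Moreover, $B^-$ keeps every floor of $B$, and $B^+$ keeps every ceiling of $B$.*

**Proof.** We have $b(B^+)\ge\tau$. If $L$ is a lower set of $B^+$, then $B^+\setminus L$ competes in the minimization, so $w_\tau(L)\le0$. If $U$ is an upper set of $B^-$ with $b(U)>\tau$, then $B^+\cup U$ competes, so $w_\tau(U)\ge0$. Finally, lower sets of $B^-$ are lower sets of $B$, and upper sets of $B^+$ are upper sets of $B$. □

We keep an ordered list of nonempty sets that partition $\mathbf N$, each with a label $[\alpha,\beta]$. The list starts as $\mathbf N$ with label $[0,\infty]$, where $0$ counts as a floor and $\infty$ as a ceiling of every set.

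To *split* $B$ at a positive, finite $\tau\in[\alpha,\beta]$, replace it by $B^-$ with label $[\alpha,\tau]$, followed by $B^+$ with label $[\tau,\beta]$. An empty part is discarded. By Lemma 1, three properties persist:

- each label consists of a floor and a ceiling of its set;
- each label ends no later than the next begins;
- no arc leads from an earlier set to a later one.

In particular, a set with $\alpha=0$ is a lower set of $\mathbf N$, and a set with $\beta=\infty$ is an upper set of $\mathbf N$.

Suppose every label has the form $[t/\theta,\theta t]$ for a permitted interval $t$. Assigning each set its $t$ then gives a feasible vector, which is optimal by Theorem 1(a). It remains only to check that each algorithm reaches such a list.

**Algorithm RCP**

*Step 1.* If all sets are marked, stop. Otherwise let $B$ be the first unmarked set, with label $[\alpha,\beta]$. If $K(B)=H(B)=0$, relabel it $[\alpha,\alpha]$, mark it and repeat Step 1. Otherwise split $B$ at $\tau=\sigma(B)$ with $Z=\varnothing$, choosing $B^+=B$ if this is a minimizer. If $B^+\ne B$, repeat Step 1.

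*Step 2.* Split $B$ at $\tau$ again, with $Z=\{i\in B:b_i=\tau\}$, choosing $B^+=\varnothing$ if $\tau=\rho(B)$. Mark $B^-$ and return to Step 1.

**Algorithm DIRECT** (all splits use $Z=\{i\in B:b_i\le\tau\}$)

*Step 0.* Split $\mathbf N$ at some $s_k$.

*Step 1.* While the first set has a label $[0,\beta]$, split it at $\beta/2$.

*Step 2.* While the last set has a label $[\alpha,\infty]$, split it at $2\alpha$.

These are FZ's Algorithms RCP and DIRECT (C), with two details supplied: the case $K(B)=H(B)=0$, and the doubling of the threshold in Step 2 of DIRECT, which their proof presupposes. They start DIRECT at $b(\mathbf N)/\sqrt2$.

**Theorem 4 (FZ, Theorems 2, 3 and 5).** *Assume (A).*

*(a) Algorithm RCP solves (RCP) with at most $3M-1$ maximum flows, where $M\le|\mathbf N|$ is the final number of sets. If the finite bounds are powers of two, rounding its output solves (GCP).*

*(b) Algorithm DIRECT solves (GCP) from any starting point $s_k$. Started at $s_{k_0}$, it uses $\Lambda+1$ maximum flows, where $\Lambda$ is the span of its output.*

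**Proof.** (a) If $K(B)=H(B)=0$, then $\alpha>0$ by (A), and $\alpha$ is trivially a ceiling. Otherwise, Definition 1 applied to $B$ itself gives $\alpha\le\tau\le\beta$. Together with (A), this also gives $0<\tau<\infty$.

If Step 1 yields $B^+\ne B$, then $w_\tau(B^+)<w_\tau(B)\le0$. Both parts are nonempty, so the list grows, at the price of one flow.

Otherwise $B$ enters Step 2 with label $[\tau,\beta]$. If $\tau=\rho(B)$, then $w_\tau(\varnothing)=0=w_\tau(B)$, so $\varnothing$ is indeed a minimizer. If not, then $\tau=b(B)$ and $Z\ne\varnothing$. Either way $B^-$ is nonempty and is marked with label $[\tau,\tau]$, at the price of at most two flows in this round.

There are at most $M-1$ rounds of the first kind and $M$ of the second. Corollary 2 covers the rounding.

(b) By (A), a nonempty lower set of $\mathbf N$ cannot have arbitrarily small ceilings, and a nonempty upper set cannot have arbitrarily large floors. Both loops therefore end. Every label is then $[s_{k-1},s_k]=[t_k/\sqrt2,\sqrt2\,t_k]$ for some $k$, so the output is optimal.

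If the output ranges from $t_a$ to $t_z$, then (3) holds. A run started at $s_{k_0}$ thus splits exactly at $s_{a-1},\dots,s_z$. □

In the route-product network with all $H_r>0$, a nonempty set consisting only of routes has no positive floor. Each final set of Algorithm RCP therefore contains a product, and $M\le n$. This recovers FZ's bound of $O(n)$ flows for the two-stage procedure.
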